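# Nearly Optimal Convergence Rates for a Reweighted Cimmino Algorithm on Inconsistent Systems

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider $m$ closed convex sets in $\mathbb R^n$, possibly without a common point, for which a least squares solution exists. We give an explicit rule for changing the weights of Cimmino's algorithm at each step. Suppose that the original weights are equal, and that a solution lies at distance $R$ from the starting point and violates fewer than $\sigma$ constraints, where $\sigma\le m$ is given. Then the rule preserves the fixed points, and $k$ parallel steps with momentum determine every least squares residual with error $O(\sqrt{\sigma\ln(em/\sigma)}\,R/k)$. With fixed weights, the worst case error in high dimension has order at least $R\min\{1,\sqrt m/k\}$, for any relaxation or momentum and even for consistent systems. A variant with an auxiliary minimization removes the logarithm; for $\sigma\ge5$ it is optimal, up to a constant, among deterministic methods in high dimension. A bound on $R$ can replace the knowledge of $\sigma$ at a logarithmic cost. For interval inequalities we obtain a global linear rate.

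*Subject Classifications.* AMS(MOS): 65K05, 65F10, 90C25, 90C60; CR: G1.6.

## 1. Introduction

Cimmino's algorithm [5] replaces a point by a centroid computed from its projections on $m$ given sets. For closed convex sets it converges to a weighted least squares solution whenever one exists, whether or not the sets intersect [6, 11]. Projection methods for inconsistent problems are surveyed in [4].

The weakness of the method is that a satisfied constraint keeps its weight, and so shortens the step. Censor and Elfving [3] therefore averaged over the violated constraints only. Iusem and De Pierro [11] extended this algorithm to convex sets and proved convergence, global for consistent systems and local for inconsistent ones. Their motivation was tomography, where $m$ is huge and few constraints are expected to be active at the solution. They estimated the gain in a single step. The question behind that estimate is whether the *total* number of steps can be governed by the number $s$ of constraints violated at the solution, rather than by $m$, when we do not know which constraints these are.

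We show that it can. Take equal weights, let $R$ be the distance from the starting point to the solution set, and measure the error by the largest deviation of a residual $x-P_ix$ from its least squares value. Nesterov's method [14], applied to the least squares function, has error $O(\sqrt m\,R/k)$ after $k$ steps. We prove three main results.

i) Given an integer $\sigma$ with $s<\sigma\le m$, an explicit reweighting replaces $\sqrt m$ by $\sqrt{\sigma\ln(em/\sigma)}$ (Theorem 2). The bound holds from the first iteration and needs no regularity assumption. An iteration costs one Cimmino step and a sort of $m$ numbers.

ii) With an auxiliary minimization at each step the factor becomes $\sqrt\sigma$. For $s\ge4$ and large dimension, no deterministic method has a factor of smaller order than $\sqrt s$ (Theorem 4).

iii) Reweighting is necessary. If the weights stay fixed, no relaxation or momentum improves on $\sqrt m$ in the worst case over all dimensions, even when $s=0$ (Theorem 5). This applies to the algorithms of [3, 11] and to Pierra's extrapolation [17].

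Theorems 1 and 3 treat arbitrary weights, and Theorem 3 needs no information about $s$.

Several ingredients come from earlier work. We use the momentum scheme of [14], in the form analysed in [2]. The function that we minimize is a smoothing of the sum of the largest squared distances. Such sums are familiar as conditional value-at-risk and top-$k$ losses [9, 18]. Their usual smoothings [12, 19] are approximate, and their curvature grows as the accuracy improves. Ours has exactly the least squares minimizers, and its curvature does not depend on the accuracy. The curvature estimate extends the classical one for squared $\ell_p$ norms. For consistent systems, the factor $\sqrt{\ln m}$ is already obtainable by the smoothing technique of [16]; the new case is the inconsistent one.

The variant in ii) is a linearized proximal step in the sense of [8, 15], built on supporting half-spaces such as those used in [1] for consistent systems. The closest antecedents are the methods of Zhang and Lan [20] and of Zoll and Grimmer [21], in which the curvature of each constraint is weighted by its multiplier. The algorithm in i) needs no linearized subproblem. This matters for linear inequalities, which coincide with their linearization.

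## 2. The Algorithm

Let $C_1,\dots,C_m$ ($m\ge2$) be nonempty closed convex subsets of $\mathbb R^n$, with orthogonal projections $P_i$. Let $\lambda_i>0$ and $\sum_i\lambda_i=1$. Put

$$r_i(x)=x-P_ix,\qquad d_i(x)=\|r_i(x)\|,\qquad Px=\sum_i\lambda_iP_ix,\qquad I(x)=\{i:x\notin C_i\}.$$

The function $d_i^2$ is convex, with gradient $2r_i$. For $J\subset\{1,\dots,m\}$ write

$$\lambda(J)=\sum_{i\in J}\lambda_i,\qquad f_J=\sum_{i\in J}\lambda_id_i^2,\qquad f=\sum_{i=1}^m\lambda_id_i^2 .$$

The set $F$ of fixed points of $P$ is the set of minimizers of $f$ [11, Theorem 1]. **We assume throughout that $F\ne\emptyset$**, and write $f^*=\min f$. The vectors $r_i^*=r_i(z)$ are the same for all $z\in F$ [11, Proposition 4]. Let $I=\{i:r_i^*\neq0\}$, let $s$ be the cardinal of $I$, and define the error

$$E(x)=\max_i\|r_i(x)-r_i^*\|. \tag{1}$$

For a consistent system, $E(x)$ is the largest distance from $x$ to one of the sets.

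The algorithm has a parameter $K\in(0,1]$, meant as a strict upper bound for $\lambda(I)$. Set

$$p=2+\ln(1/K),\qquad q=\frac p{p-1}\in(1,2].$$

If $\lambda(I(x))\le K$, put $\tau(x)=0$, and let $w_i(x)$ be $1$ for $i\in I(x)$ and $0$ otherwise. If $\lambda(I(x))>K$, define $\tau(x)>0$ and $w_i(x)$ by

$$\sum_i\lambda_i\min\Big\{1,\frac{d_i^2(x)}{\tau(x)}\Big\}^p=K,\qquad w_i(x)=\min\Big\{1,\frac{d_i^2(x)}{\tau(x)}\Big\}^{p-1}. \tag{2}$$

As a function of $\tau$, the sum in (2) falls continuously from $\lambda(I(x))$ to $0$, and it falls strictly once it is below $\lambda(I(x))$. So $\tau(x)$ is well defined. Between consecutive values of $d_i^2(x)$ the sum has the form $a+b\tau^{-p}$, so $\tau(x)$ has a closed form after sorting. The *reweighted Cimmino operator* is

$$Tx=x+\frac1{6pK}\sum_i\lambda_iw_i(x)(P_ix-x). \tag{3}$$

Large violations keep their full weight and small ones are damped. The relaxation parameter has order $1/K$, up to a logarithm.

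The analysis rests on the convex function

$$\Psi(x)=\max_{w\in W}\sum_i\lambda_iw_id_i^2(x),\qquad W=\Big\{w\in[0,1]^m:\sum_i\lambda_iw_i^q\le K\Big\}. \tag{4}$$

The set $W$ is convex and compact. By Hölder's inequality,

$$\sum_i\lambda_iw_i\le K^{1/q}=K\cdot K^{-1/p}\le eK\qquad(w\in W). \tag{5}$$

Since $w(x)\in W$, the point $Tx$ is a convex combination of $x$ and its projections.

For the variant, let $H_i(y)=\{u:\langle r_i(y),u-P_iy\rangle\le0\}$. This set contains $C_i$. Let $\Psi_y$ be the function (4) formed with the sets $H_i(y)$ in place of the $C_i$, and put

$$Sy=\arg\min_u\big\{\Psi_y(u)+3K\|u-y\|^2\big\}. \tag{6}$$

We call one evaluation of all $m$ projections a *round*. Both $T$ and $S$ need one round.

From now on $(U,L)$ stands for either $(T,6pK)$ or $(S,3K)$. Given $x^0$, we study the plain iteration

$$x^{k+1}=Ux^k \tag{7}$$

and the iteration with momentum

$$y^k=(1-\theta_k)x^k+\theta_kv^k,\qquad x^{k+1}=Uy^k,\qquad v^{k+1}=v^k+\frac{x^{k+1}-y^k}{\theta_k}. \tag{8}$$

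Here $v^0=x^0$, $\theta_0=1$, and for $k\ge1$ the number $\theta_k\in(0,1)$ solves $(1-\theta_k)/\theta_k^2=1/\theta_{k-1}^2$. This gives $1/\theta_k\ge1/\theta_{k-1}+1/2$, and hence $\theta_k\le2/(k+2)$.

## 3. Auxiliary Results

We show here that $\Psi$ has the right minimizers and small curvature.

**Proposition 1.** *Let $x\in\mathbb R^n$.*

i) *If $J\supset I$, then $\sum_{i\in J}\lambda_i\|r_i(x)-r_i^*\|^2\le f_J(x)-f^*$.*

ii) *$F=\bigcap_i(C_i+r_i^*)$, and $\operatorname{dist}(x,C_i+r_i^*)\le E(x)$ for all $i$.*

*Proof.* i) Take $z\in F$. Since $\langle r_i^*,P_ix-P_iz\rangle\le0$, we have $\langle r_i^*,r_i(x)-r_i^*\rangle\ge\langle r_i^*,x-z\rangle$. Therefore

$$d_i^2(x)\ge\|r_i^*\|^2+2\langle r_i^*,x-z\rangle+\|r_i(x)-r_i^*\|^2 .$$

Multiply by $\lambda_i$ and sum over $J$. As $J\supset I$, we have $\sum_J\lambda_i\|r_i^*\|^2=f^*$ and $\sum_J\lambda_ir_i^*=z-Pz=0$.

ii) If $x\in F$, then $x-r_i^*=P_ix\in C_i$. Conversely, if $x-r_i^*\in C_i$ for all $i$, then $d_i(x)\le\|r_i^*\|$, so $f(x)\le f^*$. Finally, the point $P_ix+r_i^*$ of $C_i+r_i^*$ is at distance $\|r_i(x)-r_i^*\|$ from $x$. □

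**Proposition 2.** i) *If $\lambda(J)\le K$, then $f_J\le\Psi\le f$.*

ii) *If $K>\lambda(I)$, then $\min\Psi=f^*$ and the set of minimizers of $\Psi$ is $F$.*

*Proof.* i) The indicator vector of $J$ belongs to $W$, and $W\subset[0,1]^m$.

ii) Let $\delta=K-\lambda(I)\in(0,1]$. The vector equal to $1$ on $I$ and to $\delta$ elsewhere belongs to $W$. Thus $\Psi\ge(1-\delta)f_I+\delta f$. Proposition 1.i) gives $f_I\ge f^*$, so

$$\delta(f-f^*)\le\Psi-f^*\le f-f^*. \qquad\square$$

The curvature estimate depends on a scalar inequality. Write $a_+=\max\{a,0\}$.

**Lemma 1.** *Fix $x$, and abbreviate $\bar w_i=w_i(x)$, $d_i=d_i(x)$, $\tau=\tau(x)$. For $w\in[0,1]^m$ put*

$$D_i=\frac\tau q(w_i^q-\bar w_i^q)-d_i^2(w_i-\bar w_i),\qquad \hat w_i=\bar w_i+\frac{2-q}3(w_i-\bar w_i).$$

*Then, for all $i$ and all $t\ge0$,*

$$2|w_i-\bar w_i|\,d_i\,t\le D_i+2(p-1)\hat w_it^2. \tag{9}$$

*In particular $D_i\ge0$.*

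*Proof.* We drop the index. If $d=0$, then $\bar w=0$ and (9) is clear. Let $d>0$ and $\Delta=w-\bar w$. Then $\bar w>0$ and $\hat w\ge2\bar w/3$. Since $(p-1)(q-1)=1$,

$$\tau\bar w^{q-1}=\min\{\tau,d^2\}. \tag{10}$$

Taylor's formula for $w^q/q$ now gives

$$D=-(d^2-\tau)_+\Delta+\frac{\tau\Delta^2}{p-1}\int_0^1(1-u)(\bar w+u\Delta)^{q-2}\,du. \tag{11}$$

The power $q-2$ is a convex function, and the density $2(1-u)$ has mean $1/3$. By Jensen's inequality, the integral is at least $\frac12(\bar w+\Delta/3)^{q-2}$. The weighted inequality of the arithmetic and geometric means gives $\bar w^{q-1}(\bar w+\Delta/3)^{2-q}\le\hat w$. Using (10), we see that the last term of (11) is at least

$$\frac{\min\{\tau,d^2\}\,\Delta^2}{2(p-1)\hat w}.$$

If $d^2>\tau$, then $\bar w=1$, so $-\Delta\ge\Delta^2$ and $2(p-1)\hat w\ge1$. Hence in all cases the first term of (11) is at least $(d^2-\tau)_+\Delta^2/(2(p-1)\hat w)$. Adding the two bounds,

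$$D\ge\frac{d^2\Delta^2}{2(p-1)\hat w}.$$

Now (9) follows from $2ab\le a^2/c+cb^2$, with $c=2(p-1)\hat w$. □

Define

$$g(x)=\sum_i\lambda_iw_i(x)r_i(x),\qquad G(x,t)=\sum_i\lambda_i\big(d_i^2(x)-t\big)_+ .$$

The function $G$ is jointly convex in $(x,t)$ and nonincreasing in $t$.

**Proposition 3.** *For all $x,h\in\mathbb R^n$:*

i) $\Psi(x)=\sum_i\lambda_iw_i(x)d_i^2(x)=G(x,\tau(x))+K\tau(x)$,

ii) $0\le\Psi(x+h)-\Psi(x)-2\langle g(x),h\rangle\le6pK\|h\|^2$.

*Proof.* We use the notation of Lemma 1, with $w\in W$ arbitrary.

i) Either $\tau=0$ or $\sum_i\lambda_i\bar w_i^q=K$. In both cases $\tau\sum_i\lambda_i(w_i^q-\bar w_i^q)\le0$, so

$$\sum_i\lambda_i(w_i-\bar w_i)d_i^2\le-\sum_i\lambda_iD_i\le0. \tag{12}$$

Thus $\bar w$ attains the maximum in (4). By (10), $\bar w_id_i^2=(d_i^2-\tau)_++\tau\bar w_i^q$. Summation gives the second equality.

ii) For the left inequality, use $\bar w$ in the definition of $\Psi(x+h)$, together with the convexity of each $d_i^2$. For the right one, note that

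$$d_i^2(x+h)\le\|x+h-P_ix\|^2=d_i^2+2\langle r_i(x),h\rangle+\|h\|^2. \tag{13}$$

By (13), (12) and (9),

$$\begin{aligned}
\sum_i\lambda_iw_id_i^2(x+h)-\Psi(x)-2\langle g(x),h\rangle
&\le\sum_i\lambda_i\big(-D_i+2|w_i-\bar w_i|d_i\|h\|+w_i\|h\|^2\big)\\
&\le\sum_i\lambda_i\big(2(p-1)\hat w_i+w_i\big)\|h\|^2 .
\end{aligned}\tag{14}$$

The vector $\hat w$ lies between $\bar w$ and $w$, so it belongs to $W$. By (5), the last sum is at most $(2p-1)eK\|h\|^2\le6pK\|h\|^2$. Take the maximum over $w\in W$. □

Thus $T$ is a gradient step for $\Psi$. Applied to the sets $H_i(y)$, Proposition 3 also shows that the auxiliary problem (6) has condition number at most $2p+1$.

**Proposition 4.** *For all $y,u\in\mathbb R^n$,*

$$\Psi(Uy)+L\|Uy-u\|^2\le\Psi(u)+L\|y-u\|^2. \tag{15}$$

*Proof.* In each case we find a convex function $\ell$ such that

$$\ell\le\Psi\le\ell+L\|\cdot-y\|^2 \tag{16}$$

and $Uy$ minimizes the right-hand side.

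For $U=T$, take $\ell(u)=\Psi(y)+2\langle g(y),u-y\rangle$ and apply Proposition 3.

For $U=S$, take $\ell=\Psi_y$. The left inequality holds because $C_i\subset H_i(y)$. The projection of $y$ on $H_i(y)$ is $P_iy$, so convexity gives

$$\operatorname{dist}^2(u,H_i(y))\ge d_i^2(y)+2\langle r_i(y),u-y\rangle .$$

By (13), then, $d_i^2(u)\le\operatorname{dist}^2(u,H_i(y))+\|u-y\|^2$. The right inequality follows from (5).

By strong convexity, in both cases,

$$\ell(Uy)+L\|Uy-y\|^2+L\|Uy-u\|^2\le\ell(u)+L\|u-y\|^2 .$$

Together with (16), this is (15). □

## 4. Convergence Results

We begin with global convergence and then prove the rate. After that we dispense with the bound on $\lambda(I)$.

**Theorem 1.** *If $K>\lambda(I)$, the set of fixed points of $U$ is $F$, and for every $x^0$ the sequence (7) converges to a point of $F$.*

*Proof.* For $z\in F$, (15) and Proposition 2 give

$$0\le\Psi(x^{k+1})-f^*\le L\big(\|x^k-z\|^2-\|x^{k+1}-z\|^2\big).$$

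So $\|x^k-z\|$ is nonincreasing and $\Psi(x^k)\to f^*$. The sequence has a cluster point, which lies in $F$ by Proposition 2. Taking $z$ to be this point shows that the whole sequence converges to it.

The choice $x^0=z$ shows that $Uz=z$ for $z\in F$. Conversely, a fixed point generates a constant sequence, and therefore belongs to $F$. □

The next lemma is the standard estimate of [2, 14]. We include the proof because we need it for both operators and for every $K$.

**Lemma 2.** *Let $K\in(0,1]$ and $R\ge\operatorname{dist}(x^0,F)$. The sequence (8) satisfies*

$$\Psi(x^k)\le f^*+\frac{4LR^2}{(k+1)^2}\qquad(k\ge1).$$

*Proof.* Let $z$ be the point of $F$ nearest to $x^0$, and put $\delta_k=\Psi(x^k)-\Psi(z)$. Apply (15) with $y=y^k$ and $u=(1-\theta_k)x^k+\theta_kz$. Then $y^k-u=\theta_k(v^k-z)$ and $x^{k+1}-u=\theta_k(v^{k+1}-z)$. By convexity of $\Psi$,

$$\frac{\delta_{k+1}}{\theta_k^2}+L\|v^{k+1}-z\|^2\le\frac{1-\theta_k}{\theta_k^2}\,\delta_k+L\|v^k-z\|^2 .$$

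These inequalities telescope to $\delta_k\le L\theta_{k-1}^2R^2$. Finally, $\Psi(z)\le f(z)=f^*$. □

**Theorem 2.** *Let $\lambda_i=1/m$, let $\sigma$ be an integer with $s<\sigma\le m$, and take $K=\sigma/m$. Put $R=\operatorname{dist}(x^0,F)$. For every $k\ge1$, the sequence (8) satisfies $E(x^k)\le2\sqrt{mL}\,R/(k+1)$. In particular,*

$$E(x^k)\le5\sqrt{\sigma\Big(2+\ln\frac m\sigma\Big)}\;\frac Rk\quad\text{if }U=T,\qquad\quad E(x^k)\le4\sqrt\sigma\;\frac Rk\quad\text{if }U=S. \tag{17}$$

*Proof.* Fix $i$ and let $J=I\cup\{i\}$, so that $\lambda(J)\le K$. By Propositions 1.i) and 2.i),

$$\frac1m\|r_i(x^k)-r_i^*\|^2\le f_J(x^k)-f^*\le\Psi(x^k)-f^* .$$

Apply Lemma 2, noting that $mL=6p\sigma$ for $T$ and $mL=3\sigma$ for $S$. □

The algorithm uses neither $R$, nor $f^*$, nor the set $I$.

**Corollary 1.** *In the setting of Theorem 2, suppose that for some $\kappa>0$*

$$\operatorname{dist}(x,F)\le\kappa E(x)\qquad\text{for all }x. \tag{18}$$

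*If (8) is restarted from its last iterate every $\lceil4\kappa\sqrt{mL}\,\rceil$ steps, each cycle at least halves the distance to $F$.*

*Proof.* Combine (18) with the first bound of Theorem 2. □

When no bound for $\lambda(I)$ is available, the threshold $\tau$ tells us how to adjust $K$. Let $N=1+\lfloor\log_2(1/\min_i\lambda_i)\rfloor$.

**Theorem 3.** *Let the weights be arbitrary, and let $\varepsilon>0$ and $R>0$ be given, with $R\ge\operatorname{dist}(x^0,F)$. At most $2+\lceil\log_2N\rceil$ runs of (8) produce a point $x$ with*

$$\sum_i\lambda_i\big(d_i^2(x)-\varepsilon^2\big)_+\le f^*. \tag{19}$$

*Each run takes at most $2+7\sqrt{N+2}\,R/\varepsilon$ rounds if $U=T$, and at most $2+5R/\varepsilon$ rounds if $U=S$. The point $x$ satisfies*

$$\sum_{i\in J}\lambda_i\|r_i(x)-r_i^*\|^2\le\varepsilon^2\lambda(J)\qquad\text{for every }J\supset I. \tag{20}$$

*For equal weights, $E(x)\le\varepsilon\sqrt{s+1}$.*

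*Proof.* For $0\le j\le N$, let run $j$ consist of $\lceil\sqrt{8L/K}\,R/\varepsilon\rceil$ steps of (8) from $x^0$, with $K=2^{-j}$. Call the last iterate $a^j$. One more round gives $\tau_j=\tau(a^j)$, for this value of $K$. We have $L/K\le6(N+2)$ for $T$ and $L/K=3$ for $S$, so the runs have the stated lengths. By Lemma 2 and Proposition 3.i),

$$G(a^j,\tau_j)\le f^*+2^{-j}\big(\varepsilon^2/2-\tau_j\big). \tag{21}$$

Perform run $N$ first. Since $2^{-N}<\min_i\lambda_i$, no coordinate of $w(a^N)\in W$ equals $1$. Hence $d_i^2(a^N)\le\tau_N$ for all $i$. If $\tau_N\le\varepsilon^2$, the point $x=a^N$ satisfies (19).

Otherwise $\tau_0=0<\varepsilon^2<\tau_N$. Bisect the range of indices, always keeping a left end with $\tau\le\varepsilon^2$ and a right end with $\tau>\varepsilon^2$. No monotonicity is needed for this. After at most $\lceil\log_2N\rceil$ runs we have an index $j$ with $\tau_j\le\varepsilon^2<\tau_{j+1}$. If $j=0$, perform run $0$ as well. Choose $\alpha\in[0,1)$ with $(1-\alpha)\tau_j+\alpha\tau_{j+1}=\varepsilon^2$, and put

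$$x=(1-\alpha)a^j+\alpha a^{j+1}.$$

Since the thresholds are nonnegative, (21) implies

$$G(a^l,\tau_l)\le f^*+2^{-j-1}(\varepsilon^2-\tau_l)\qquad(l=j,\ j+1).$$

Joint convexity of $G$ gives $G(x,\varepsilon^2)\le f^*$, which is (19).

For any $J$ we have $f_J(x)\le G(x,\varepsilon^2)+\varepsilon^2\lambda(J)$. So (20) follows from (19) and Proposition 1.i). For the last assertion take $J=I\cup\{i\}$. □

For equal weights and $\varepsilon\le R$, the error after a total of $k$ rounds is therefore $O(\sqrt{(s+1)N}\,\log N\cdot R/k)$ with $T$, and $O(\sqrt{s+1}\,\log N\cdot R/k)$ with $S$. Here $N\le1+\log_2m$, and $s$ is unknown to the algorithm. The search over $K$ is a search over a Lagrange multiplier; related scalar searches appear in [7, 15].

## 5. Lower Bounds

In this section the weights are equal and $x^0=0$. In each round, a *deterministic method* names points $y_1,\dots,y_m$ and receives $P_1y_1,\dots,P_my_m$. After $k$ rounds it returns a point. Its choices may depend in any way on earlier answers and on the parameters $m,s,k,R,\kappa$.

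The construction below adapts the tridiagonal example of [15, Sect. 2.1] and the adversarial choice of coordinates of [13].

**Theorem 4.** *Let $4\le s\le m$, $k\ge1$, $R>0$, $\kappa\ge\sqrt2$ and $n=2(m+2)k+2$. For every deterministic method there are $m$ affine subspaces of $\mathbb R^n$, with at most $s$ of them violated on $F$, with $\operatorname{dist}(0,F)=R$ and satisfying (18), such that the point $x$ returned after $k$ rounds obeys*

$$\operatorname{dist}(x,F)\ge\frac R{\sqrt2}\exp\Big(-\frac{5k}{\kappa\sqrt s}\Big). \tag{22}$$

*For $\kappa=5\max\{1,k/\sqrt s\}$, it follows that*

$$E(x)\ge\frac R{20}\min\Big\{1,\frac{\sqrt s}k\Big\}. \tag{23}$$

*Proof.* Write points as $(\xi,\eta)\in\mathbb R^{n/2}\times\mathbb R^{n/2}$. Let $u_1,\dots,u_{2k}$ be orthonormal vectors of $\mathbb R^{n/2}$, to be chosen later, and put $\xi_j=\langle\xi,u_j\rangle$. Let $\gamma=1/\kappa$ and $M=\lfloor s/2\rfloor-1$, so that $M\ge s/5$. For a constant $c$, define

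$$\begin{aligned}
X&=\{\xi_1=c,\ \ \xi_{2j}=\xi_{2j+1}\ (1\le j<k)\},\\
Y&=\{\xi_{2j-1}=\xi_{2j}\ (1\le j\le k)\},\\
Z_\pm&=\{\gamma\xi\pm\sqrt{1-\gamma^2}\,\eta=0\}.
\end{aligned}$$

Take $M$ copies each of $X$ and $Y$, and one each of $Z_+$ and $Z_-$. Let the remaining sets be $\mathbb R^n$. At most $2M+2\le s$ constraints can be violated, and

$$mf=M(\xi_1-c)^2+\frac M2\sum_{j=1}^{2k-1}(\xi_j-\xi_{j+1})^2+2\gamma^2\|\xi\|^2+2(1-\gamma^2)\|\eta\|^2. \tag{24}$$

*The solution.* Define $\omega>0$ by $\sinh(\omega/2)=\gamma/\sqrt M$. Then $\omega\le2\gamma/\sqrt M\le5/(\kappa\sqrt s)$. Put

$$\zeta_j=b\cosh\big(\omega(2k+\tfrac12-j)\big),\qquad z=\Big(\sum_{j=1}^{2k}\zeta_ju_j,\ 0\Big),$$

with $b>0$ chosen so that $\|z\|=R$. We have $\zeta_{2k+1}=\zeta_{2k}$ and

$$M(2\zeta_j-\zeta_{j-1}-\zeta_{j+1})+4\gamma^2\zeta_j=0 .$$

Hence the derivatives of (24) with respect to $\xi_2,\dots,\xi_{2k}$ vanish at $z$. Choose $c$ so that the derivative with respect to $\xi_1$ vanishes too. The derivatives in all directions orthogonal to these are zero at $z$. Since $f$ is strictly convex, $F=\{z\}$. The constants $b$ and $c$ do not depend on the vectors $u_j$.

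*The error bound.* The residual maps of $Z_\pm$ are linear. If $x-z=(\xi,\eta)$, the squared errors of these two residuals add up to $2\gamma^2\|\xi\|^2+2(1-\gamma^2)\|\eta\|^2$. As $\gamma^2\le1/2$, this is at least $2\gamma^2\|x-z\|^2$. So (18) holds.

*The choice of coordinates.* Suppose that the $\xi$-part of a point is orthogonal to $u_j,\dots,u_{2k}$. Then its projections on all the sets are determined by the point and by $u_1,\dots,u_j$.

Once the method has named the points of round $j$, choose $u_j$ orthogonal to $u_1,\dots,u_{j-1}$ and to the $\xi$-parts of all points named so far, and answer accordingly. Once it has returned $x$, choose $u_{k+1},\dots,u_{2k}$ in the same way, and orthogonal also to the $\xi$-part of $x$. This is possible because $n/2=mk+1+2k$. All the answers are correct for the resulting system, and $x$ has $\xi_j=0$ for $k<j\le2k$.

Since $\zeta_{j+k}\ge e^{-\omega k}\zeta_j$, we obtain

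$$\|x-z\|^2\ge\sum_{j=k+1}^{2k}\zeta_j^2\ge\frac{R^2}{1+e^{2\omega k}}\ge\frac{R^2}2e^{-2\omega k}. \tag{25}$$

This proves (22). For the stated value of $\kappa$, (18) and (22) give $E(x)\ge R/(\sqrt2\,e\,\kappa)$. As $5\sqrt2\,e<20$, (23) follows. □

**Corollary 2.** *Let $4\le s<m$. Consider all systems of $m$ sets, in all dimensions, with equal weights, $\operatorname{dist}(x^0,F)\le R$ and at most $s$ constraints violated on $F$. The smallest worst case value of $E$ attainable by a deterministic method in $k$ rounds is $R\min\{1,\sqrt s/k\}$, up to absolute constant factors.*

*Proof.* The lower bound is (23). For the upper bound, use Theorem 2 with $U=S$ and $\sigma=s+1$, or return $x^0$ if $k\le\sqrt s$. The maps $r_i$ are nonexpansive, so $E(x^0)\le R$. □

In the same way, (22) shows that the linear rate of Corollary 1 with $U=S$ and $\sigma=s+1$ is optimal, up to a constant factor in the exponent, for $4\le s<m$ and $\kappa\ge\sqrt2$.

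We turn to methods of Cimmino's type. A *centroid method* starts with $V_0=\{0\}$. At step $j=0,1,\dots$ it picks $y^j\in V_j$ and numbers $\nu_i^j$, and sets

$$V_{j+1}=V_j+\mathbb R\sum_i\nu_i^jr_i(y^j).$$

After $k$ steps it returns a point of $V_k$. We say that it has *fixed weights* if always $\nu_i^j=1/m$. We call it *symmetric* if $\nu_i^j=\nu_{i'}^j$ whenever $d_i(y^l)=d_{i'}(y^l)$ for all $l\le j$. Subject to these rules, its choices may depend on the system in any way.

Every iteration $x\mapsto x+\mu(x)(Px-x)$ has fixed weights, and so do its versions with momentum or line searches. The method (8) with $U=T$ is symmetric.

**Theorem 5.** *Let $k\ge1$.*

i) *For $m\ge4$, $R>0$ and $\kappa\ge\sqrt2$ there is a consistent system of $m$ affine subspaces, with $\operatorname{dist}(0,F)=R$ and satisfying (18), on which every centroid method with fixed weights obeys (22) with $m$ in place of $s$. For $\kappa=5\max\{1,k/\sqrt m\}$, every such method has*

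$$E(x)\ge\frac R{20}\min\Big\{1,\frac{\sqrt m}k\Big\}.$$

ii) *For $m=2^{k+1}$ there is a consistent system of $m$ hyperplanes, with $R=\operatorname{dist}(0,F)>0$, on which every symmetric centroid method has*

$$E(x)\ge\sqrt{\frac{\log_2m}5}\;\frac R{k+1}.$$

*Proof.* i) Take the system in the proof of Theorem 4, with $s=m$ and any fixed vectors $u_j$. Replace each $C_i$ by $C_i+r_i^*$. By Proposition 1.ii), the new sets intersect exactly in $z$.

Since $r_i^*$ is normal to the affine subspace $C_i$, the new residual map is $r_i-r_i^*$. Hence $E$ is unchanged. The operator $P$ is unchanged too, because $\sum_ir_i^*=0$. So $y-Py=\frac12\nabla f(y)$, with $f$ as in (24). By induction, $V_j$ lies in the span of $(u_1,0),\dots,(u_j,0)$ for $j\le k$. Thus (25) applies to every point of $V_k$.

ii) Let $u_1,\dots,u_{k+2}$ be the standard basis of $\mathbb R^{k+2}$. We use hyperplanes $\langle a,x\rangle=1$, arranged in levels. For $1\le l\le k$, level $l$ consists of $2^{k+1-l}$ copies of the hyperplane with $a=2u_l-u_{l+1}$. Level $k+1$ consists of the two hyperplanes with $a=u_{k+1}\pm2u_{k+2}$.

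There are $2^{k+1}$ hyperplanes, and all the vectors $a$ have norm $\sqrt5$. The only common point is $u_1+\dots+u_{k+1}$, so $R=\sqrt{k+1}$. For $0\le j\le k$, the sum of the vectors $a$ of all levels above $j$, counted with multiplicity, telescopes to $2^{k+1-j}u_{j+1}$.

Suppose that $V_j\subset\operatorname{span}\{u_1,\dots,u_j\}$. At each of $y^0,\dots,y^j$, every hyperplane of level above $j$ then has residual $-a/5$ and distance $1/\sqrt5$. By symmetry these hyperplanes receive the same weight, so their total contribution is a multiple of $u_{j+1}$. The other normals lie in $\operatorname{span}\{u_1,\dots,u_{j+1}\}$. Hence $V_{j+1}$ lies in this span.

By induction, the returned point lies in $\operatorname{span}\{u_1,\dots,u_k\}$. Its distance from the last two hyperplanes is $1/\sqrt5$, which is the stated bound. □

Part ii) shows that, for symmetric centroid methods, the factor $\sqrt{\ln m}$ in (17) with $\sigma=1$ cannot be reduced in order in a bound valid for all $k$.

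## 6. Applications

Consider the interval inequalities of [11, Sect. 5],

$$b^1\le Ax\le b^2, \tag{26}$$

where $b^1\le b^2$ and the rows $a_1,\dots,a_m$ of $A$ have unit length. Let $C_i$ be the slab defined by row $i$, and take equal weights. The function $f$ is piecewise quadratic and attains its minimum [11, Sect. 5], so $F\ne\emptyset$.

By Hoffman's theorem [10], the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. By Proposition 1.ii), (18) therefore holds for some $\kappa$, whether or not (26) is consistent.

The step can also be adapted to the matrix. Let $A_J$ consist of the rows with indices in $J$, and put

$$\Lambda=\max_{|J|=\sigma}\|A_J\|^2\le\min\{\sigma,\|A\|^2\}.$$

**Proposition 5.** *Let $\sigma$ be an integer with $s<\sigma\le m$, and let $K=\sigma/m$. For (26), use in (8) the operator*

$$Ux=x+\frac1{6p\Lambda}\sum_iw_i(x)(P_ix-x),$$

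*and restart every $\lceil10\kappa\sqrt{p\Lambda}\,\rceil$ steps. If $0<\varepsilon<R=\operatorname{dist}(x^0,F)$, the iterate is within distance $\varepsilon$ of $F$ after*

$$\Big\lceil10\kappa\sqrt{\Lambda\big(2+\ln(m/\sigma)\big)}\Big\rceil\,\Big\lceil\log_2\frac R\varepsilon\Big\rceil \tag{27}$$

*steps.*

*Proof.* The slab $C_i$ is invariant under translations orthogonal to $a_i$, and $r_i(x)$ is a multiple of $a_i$. So in (13), and in the $i$-th terms of (14), we may replace $\|h\|$ by $|\langle a_i,h\rangle|$.

For $w\in W$, the vector $w/e$ lies in $[0,1]^m$, and by (5) its coordinates add up to at most $\sigma$. Hence $\sum_i(w_i/e)\langle a_i,h\rangle^2$ does not exceed the sum of the $\sigma$ largest numbers $\langle a_i,h\rangle^2$. That sum is at most $\Lambda\|h\|^2$.

Thus Proposition 3.ii) holds with $L=6p\Lambda/m$ in place of $6pK$, and the present operator is $Ux=x-g(x)/L$. The proofs of Proposition 4, Lemma 2, Theorem 2 and Corollary 1 apply with this $L$. Finally, $4\sqrt6<10$. □

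Each step needs one product with $A$, one with its transpose, and a sort. Suppose that we append inequalities which hold throughout $F$. Then $F$ and $s$ are unchanged, (18) remains true with the same $\kappa$, and still $\Lambda\le\sigma$. With $\sigma$ in place of $\Lambda$, the bound (27) grows only through $\sqrt{\ln(m/\sigma)}$.

## 7. Final Remarks

The operator of [11] uses the relaxation parameter $1/\lambda(I(x))$ when at least two constraints are violated. It gains little where many constraints are violated by tiny amounts, and this can happen arbitrarily close to a solution. The operator (3) damps such constraints. Its relaxation parameter is tied to the violations at the solution and can be used everywhere. We have not considered the conjecture at the end of [11], which concerns a different operator.

The rates also bound the time needed to recognize the conflicting constraints. Suppose $I\ne\emptyset$, and let $\rho=\frac12\min_{i\in I}\|r_i^*\|$ be the radius in the local theory of [11]. If $E(x)<\rho$, then $I=\{i:d_i(x)>\rho\}$. In the setting of Theorem 2 with $U=T$, this holds at $x^k$ as soon as $k>5\sqrt{p\sigma}\,R/\rho$.

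With our constants, the explicit method improves the bound $2\sqrt m\,R/(k+1)$ of Nesterov's method when $6pK<1$, which holds for $\sigma\le m/33$. For $m=300{,}000$, the size quoted in [11], and $\sigma=100$, the relaxation parameter in (3) is about $50$. The bound on the number of steps then falls by a factor of about $7$. These are worst case comparisons, and we report no numerical experiments. When a fixed fraction of the constraints is violated at the solution, Theorem 4 shows that no deterministic method can improve the order of the worst case bound in high dimension.

Our lower bounds concern dimensions which grow with $k$, and Theorem 4 does not cover randomized methods. Theorem 5.ii) shows that the logarithm is needed when $k$ is close to $\log_2m$. We do not know whether a symmetric centroid method can avoid it for much larger $k$.
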